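# Log-Concave Accuracy Priors Rank Labeling Functions Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A label model combines the noisy votes of *labeling functions* (LFs) into training labels, and can improve on majority vote by discovering which LFs to trust. The Bayesian Balsubramani-Freund (BBF) model of An [2025] needs no labeled data, has a log-concave posterior, and predicts by a weighted vote. We ask which LFs receive the large weights, and prove that they are the least accurate ones. For independent, better-than-random binary LFs and a polynomially large sample, this holds simultaneously for all exchangeable log-concave priors that favor good LFs. Consequently, no tuning of such a prior beats majority vote. We also find BBF's exact limiting error as the number of LFs grows. Under a strong prior it can stay positive even when the prior is centered on the true average accuracy. The reversal extends to the centers of convex polytopes of labelings. In contrast, the center of a non-convex set modeled on the Hyper Label Model orders the LFs correctly.

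## 1 Introduction

Programmatic weak supervision replaces hand labeling with many cheap, unreliable LFs. Their accuracies are unknown, but their votes carry evidence: an LF that often agrees with independent peers is probably accurate. An unsupervised label model should use this evidence.

An [2025] introduced BBF to study the Hyper Label Model (HyperLM) of Wu et al. [2023], which outputs the center of a set of plausible labelings. BBF maximizes the entropy of a labeling plus the log-prior of the LF accuracies that it induces. An shows that this is a concave problem, that its solution is a weighted vote, and that it is consistent when each LF's prior concentrates on that LF's true accuracy. In unsupervised use, however, every LF gets the same prior, so any difference between the weights must be learned from the votes.

We ask what is learned. *If one LF is more accurate than another, does BBF give it more weight?* It gives it less. A concave log-prior gains most from helping the LFs that fit the current labeling worst, so agreement with peers is penalized. Our results are as follows.

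1. (Order of the Weights) The weights are in reverse order of the true accuracies. With two classes, this holds for every exchangeable log-concave prior that favors good LFs. For non-decreasing priors, including the one in An's experiments, it holds with any number of classes and with datapoints of varying difficulty.
2. (Comparison with Majority Vote) None of these label models is more accurate than majority vote, even if its prior is tuned using the true labels.
3. (Inconsistency with Many LFs) We compute BBF's limiting error, allowing a different prior for each LF. In one example it exceeds 14% while the error of majority vote tends to zero.
4. (Centers of Polytopes) Averaging over a convex polytope also reverses the order. Averaging over the labelings for which *most* LFs beat chance gives the correct order, and can beat majority vote.

## 2 Related Work

BBF descends from the adversarial model (BF) of Balsubramani and Freund [2015]. An and Dasgupta [2024] identify its log-loss solution with a maximum entropy labeling. Their error bounds, like those of An [2025], shrink as the supplied accuracies approach the true ones. They do not say how LFs are weighted when no such information is supplied.

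The closest negative result is due to Shah and Zhou [2015]. They show that a crowdsourcing objective cannot be convex if it satisfies two axioms, one of which requires it to model spammers. Their theorem concerns the form of the objective, and does not describe the weights or the error of a convex method. We determine the order of the weights and compare the error with majority vote at every finite number of LFs.

We work in the one-coin version of the model of Dawid and Skene [1979]. There the optimal weights increase with accuracy [Nitzan and Paroush, 1982], the LFs can be ranked without labels [Parisi et al., 2014], and the optimal error exponent is attainable [Gao et al., 2016]. The information that BBF misuses is therefore present in the data.

The idea that correlated sources should be discounted is old [Bates and Granger, 1969], and it is the intuition behind the reversal. Our comparison with majority vote uses rearrangement arguments [Marshall et al., 2011] and an averaging step in the spirit of Ben-Yashar and Paroush [2000]. Our treatment of centers uses the conditional limit principle [Csiszár, 1984] and the pivotal-voter calculation of Penrose [1946].

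## 3 Preliminaries

There are $N$ datapoints, $K$ classes and $W\ge3$ LFs. LF $w$ predicts $y_{iw}$ on datapoint $i$. Unless stated otherwise, no LF abstains.

### 3.1 BBF and Other Log-Concave Priors

A soft labeling $g\in\Delta_K^N$ induces the accuracies $b_w(g)=\frac1N\sum_i g_{i,y_{iw}}$. With $H$ denoting entropy, we study label models that solve

$$\max_{g\in\Delta_K^N}\ \frac1N\sum_{i=1}^N H(g_i)+F(b(g)).\tag{1}$$

BBF with a flat class prior and a common $\mathrm{Beta}(\rho_1,\rho_2)$ accuracy prior, $\rho_1,\rho_2\ge1$, is the case

$$F(b)=\frac1N\sum_w\big[(\rho_1-1)\log b_w+(\rho_2-1)\log(1-b_w)\big].$$

An's benchmark experiments use the flat class prior and $(\rho_1,\rho_2)=(4,1)$. BF with a common accuracy interval and no class constraint is the case where $F$ is $0$ on a cube and $-\infty$ elsewhere.

We call $F$ an *exchangeable log-concave prior* if it is closed, concave and invariant under permutations of the LFs. We also require that $b(g)$ lie in the relative interior of its domain for some strictly positive $g$. The optimality conditions [Rockafellar, 1970, Theorems 23.8 and 23.9] then give

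$$g_{ij}\propto\exp\Big(\sum_w\theta_w\mathbf 1(y_{iw}=j)\Big),\tag{2}$$

where the *weight vector* $\theta$ is a supergradient of $F$ at $b=b(g)$. Apply the supergradient inequality to $b$ with two coordinates exchanged. Since $F$ is unchanged,

$$(\theta_u-\theta_v)(b_u-b_v)\le0\qquad\text{for all }u,v.\tag{3}$$

For $K=2$ we use labels $\pm1$ and write $z_i=g_{i,+}-g_{i,-}$ and $a_w=2b_w-1=\frac1N\sum_i y_{iw}z_i$. We also halve the weights, so that $z_i=\tanh(\theta\cdot y_i)$. We say that $F$ *favors good LFs* if $F(b)>F(\mathbf 1-b)$ whenever $b>1/2$ elementwise and $F(\mathbf 1-b)$ is finite. For BBF this means $\rho_1>\rho_2$.

### 3.2 The One-Coin Model

LF $w$ predicts the true label $z_i^*$ with probability $p_w$, and otherwise predicts a uniformly random wrong label. These draws are independent across LFs and datapoints. Write $q_w=1-p_w$. For $K=2$, let $x_{iw}=y_{iw}z^*_i$. The rows $x_i$ are independent copies of a vector $x$ of independent signs with means $m_w=2p_w-1$.

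Let $\mathrm{acc}(\theta)$ be the probability that the vote with weights $\theta$ labels a fresh datapoint correctly, with ties broken uniformly. Majority vote has accuracy $\mathrm{acc}(\mathbf 1)$. For $K=2$, accuracy on the given sample is within $O(\sqrt{W/N})$ of $\mathrm{acc}(\theta)$ in probability, uniformly in $\theta$ (Lemma B.1).

## 4 Statistical Analysis

### 4.1 The Weights Are in Reverse Order

Equation 3 orders the weights against the *fitted* accuracies, which themselves depend on the weights. To reach the *true* accuracies, one would like to argue that when two LFs disagree, the remaining weighted vote tends to side with the better one. However, weights can be negative, so the remaining vote could point away from the truth. The main work is to exclude this.

**Theorem 4.1.** *Let $K=2$. Suppose that $\gamma\le m_w\le1-\gamma$ for all $w$, and that unequal $m_w$ differ by at least $\gamma>0$. There is an absolute constant $C$ such that, if*

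$$N\ge C\gamma^{-8}W^4\big(W+\log(1/\delta)\big),$$

*then the following holds with probability at least $1-\delta$. For every exchangeable log-concave prior that favors good LFs,*

$$p_u>p_v\quad\Longrightarrow\quad\theta_u\le\theta_v.$$

*For BBF with any $\rho_1>\rho_2\ge1$, the conclusion is $\theta_u<\theta_v$.*

One event covers all priors, so the prior may depend on the votes and on the true labels.

If $F$ is non-decreasing, the weights are nonnegative and we can allow a richer model. Let each datapoint draw its own accuracy vector $(p_1,\dots,p_W)\in(1/K,1)^W$, independently and from a fixed distribution, before the LFs vote. As in Shah et al. [2021], we assume only a common order: $p_1\ge\dots\ge p_W$ almost surely. We say that $u$ is *more accurate* than $v$ if $\Pr(p_u>p_v)>0$.

**Theorem 4.2.** *In this model, with any $K\ge2$, the following holds with probability at least $1-Ce^{-cN}$, where $C,c>0$ depend only on the model. For every non-decreasing exchangeable log-concave prior, $\theta_u\le\theta_v$ whenever $u$ is more accurate than $v$.*

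This covers BBF with $\rho_2=1$. The proof also gives a sufficient condition for reversal that involves only the observed votes (Lemma C.1).

### 4.2 Comparison with Majority Vote

**Corollary 4.3.** *On the event in either theorem, every prior covered by that theorem satisfies*

$$\mathrm{acc}(\theta)\le\mathrm{acc}(\mathbf 1).$$

*In the setting of Theorem 4.1 with distinct accuracies, equality holds only if the weighted vote coincides with majority vote on every vote pattern. If $W$ is also even, BBF is strictly worse than majority vote for all $\rho_1>\rho_2\ge1$.*

An [2025] reports gains over majority vote on several datasets whose LFs abstain. Abstention provides a different source of weights. Suppose LF $w$ votes $N_w$ times, $b_w$ is its fitted accuracy on those votes, and the prior is $\mathrm{Beta}(4,1)$. The optimality conditions give $\theta_w=3/(N_wb_w)$. Comparing the optimum with the uniform labeling gives $\sum_i\mathrm{KL}(g_i\,\|\,\mathrm{uniform})\le3W\log K$. By Pinsker's and Jensen's inequalities,

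$$|b_w-1/K|\le\sqrt{3W\log K/(2N_w)}.$$

Thus an LF with many votes receives weight close to $3K/N_w$, whatever its accuracy.

### 4.3 Inconsistency with Many LFs

We now measure how large the loss can be. Let $K=2$, and give LF $w$ its own Beta prior, with strength $s$ and mode $(1+t_w)/2$:

$$\rho_{w1}=1+s\frac{1+t_w}2,\qquad\rho_{w2}=1+s\frac{1-t_w}2,\qquad t_w\in[-1,1].$$

Assume $|m_w|\le1-\gamma$ for a fixed $\gamma>0$. As $W\to\infty$, let the empirical distribution of the pairs $(m_w,t_w)$ converge to that of a random pair $(m,t)$ with $\mathbb E[mt]>0$. Define

$$f_t(a)=\frac{1+t}2\log(1+a)+\frac{1-t}2\log(1-a),\qquad\Psi(\mu)=\mathbb E f_t(m\mu).$$

Here $f_t'(a)=(t-a)/(1-a^2)$. The function $\Psi$ is strictly concave and $\Psi'(0)>0$, so its maximizer $\mu_*$ on $[-1,1]$ is unique and positive. Put

$$V=\mathbb E\big[(1-m^2)f_t'(m\mu_*)^2\big].$$

Then $V>0$ unless $t$ is a constant multiple of $m$.

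**Theorem 4.4.** *Let $W\to\infty$, $N/W\to\infty$ and $s\sqrt W/N\to\kappa\in(0,\infty]$. Let $\mathrm{err}$ be the fraction of datapoints on which BBF has $z_iz_i^*\le0$. The following limits hold in probability.*

*(a) If $\mathbb E\big[\frac{m(t-m)}{1-m^2}\big]\ge0$, then $\mathrm{err}\to0$.*

*(b) Otherwise $\mu_*<1$, and if $V>0$ then*

$$\mathrm{err}\to\begin{cases}\Pr(c+\kappa\sqrt V Z\le0)&\text{if }\kappa<\infty,\\ (1-\mu_*)/2&\text{if }\kappa=\infty.\end{cases}$$

*Here $Z$ is standard normal and $c$ is the unique solution of $\mathbb E\tanh(c+\kappa\sqrt VZ)=\mu_*$. Both limits are positive.*

Priors centered on each LF's true accuracy, as in An's consistency theorem, lie exactly on the boundary of case (a). Suppose instead that the user knows only the true *average* accuracy and sets $t=\mathbb Em>0$. The expectation in (a) becomes $-\mathrm{Cov}\big(m,\frac m{1-m^2}\big)$. This is negative whenever $m$ is not constant, so BBF's error does not vanish. The error of majority vote tends to zero exponentially in $W$.

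For example, let half the LFs have accuracy $0.6$ and half $0.9$, let the prior have mode $0.75$, and take $s=N$. Then $\Psi'(0.70)>0>\Psi'(0.71)$, so the limiting error lies between $14.5\%$ and $15\%$. This is worse than using one of the good LFs alone. The proof shows that all but $o(W)$ of the good LFs receive *negative* weight.

### 4.4 Centers of Polytopes

HyperLM averages over plausible labelings, whereas BBF takes a mode. The next result shows that averaging does not by itself prevent the reversal, but changing the shape of the set can.

**Theorem 4.5.** *Let $K=2$, fix $m_1,\dots,m_W\in(0,1)$, and let $N\to\infty$. The following hold almost surely, uniformly in $i$.*

*(a) Let $B\subset(0,\infty)^W$ be closed, convex and permutation invariant, with $(m_1,\dots,m_W)$ in its interior. Let $P=\{z\in[-1,1]^N:a(z)\in B\}$. Let $\bar z$ be the average of the hard labelings in $P$, or the centroid of $P$. Then*

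$$\bar z_i=\varphi(\theta\cdot y_i)+o(1),$$

*where $\varphi(r)=\tanh r$ or $\varphi(r)=\coth r-1/r$ respectively. The vector $\theta$ is fixed and nonzero, and $p_u>p_v$ implies $\theta_u\le\theta_v$.*

*(b) Let $W=2k+1$, and let $\bar z$ be the average of*

$$U=\{z\in\{\pm1\}^N:\ a_w(z)>0\text{ for at least }k+1\text{ LFs}\}.$$

*Then $\sqrt{\pi N/2}\,\bar z_i=\beta\cdot y_i+o(1)$ for fixed positive weights $\beta$, and $p_u>p_v$ implies $\beta_u>\beta_v$. For $W=5$ there are accuracies with $\mathrm{acc}(\beta)>\mathrm{acc}(\mathbf 1)$.*

The set $U$ is HyperLM's constraint with the two classes pooled. It equals the set of Wu et al. [2023] when each LF predicts the two classes equally often.

## 5 Limitations

The theorems assume conditionally independent LFs that do not abstain, and a flat class prior. Discounting agreement may help when LFs are near copies of one another. For $K\ge3$, we do not know whether the reversal holds for priors that are not monotone. The sample size in Theorem 4.1 is probably far from tight. Our hypothesis is concavity of the log-prior $F$, which is stronger than concavity of the whole objective. Finally, Theorem 4.5(b) concerns an exact average under the pooled constraint, and makes no claim about HyperLM's trained network.

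## A Appendix Overview

Sections B and C prove Theorems 4.1 and 4.2. Section D proves Corollary 4.3, Section E proves Theorem 4.4, and Section F proves Theorem 4.5. Expectations over $x$ always hold $\theta$ fixed.

## B Reversal for Two Classes (Theorem 4.1)

Call $\varphi$ a *link* if it is odd, continuous, strictly increasing, and concave on $[0,\infty)$. Let $D$ be the largest difference between the empirical and true probabilities of a halfspace in $\{\pm1\}^W$, for the sample $x_1,\dots,x_N$.

**Lemma B.1.** *With probability at least $1-\delta$, we have $D\le C\sqrt{(W+\log(1/\delta))/N}$. For every $w$, every $\theta$ and every link with $\varphi(\|\theta\|_1)\le1$,*

$$\Big|\frac1N\sum_ix_{iw}\varphi(\theta\cdot x_i)-\mathbb E[x_w\varphi(\theta\cdot x)]\Big|\le6D.$$

*Proof.* Halfspaces have VC dimension at most $W+1$, so $\mathbb ED\le C\sqrt{W/N}$ [Vershynin, 2018, Theorem 8.3.23]. The bounded differences inequality gives the first claim. For the second, write $\varphi(\theta\cdot x)=-1+\int_{-1}^1\mathbf 1(\varphi(\theta\cdot x)>r)\,dr$. On the cube, $x_w$ times a halfspace indicator is a difference of two halfspace indicators. The constant therefore contributes at most $2D$, and the integral at most $4D$. $\square$

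**Lemma B.2.** *Let $\varphi$ be a link and $\theta\ne0$. Put $M=\varphi(\|\theta\|_1)$, $\mu=\mathbb E\varphi(\theta\cdot x)$ and $\bar a_w=\mathbb E[x_w\varphi(\theta\cdot x)]$.*

1. *If $1-m_w^2\ge\gamma$ for all $w$, then $\max_w|\bar a_w|\ge\gamma M/W$.*
2. *If $\theta\ge0$ and $m_w\ge\gamma$ for all $w$, then $\mu\ge\gamma M/W$.*
3. *The difference $\bar a_w-m_w\mu$ has the sign of $\theta_w$, and has absolute value at most $\varphi(|\theta_w|)$.*

*Proof.* (1) Concavity gives $r\varphi(r)\ge Mr^2/\|\theta\|_1$ for $|r|\le\|\theta\|_1$. Hence

$$\sum_w\theta_w\bar a_w\ge\frac{M\,\mathrm{Var}(\theta\cdot x)}{\|\theta\|_1}\ge\frac{\gamma M\|\theta\|_2^2}{\|\theta\|_1}\ge\frac{\gamma M\|\theta\|_1}W.$$

(2) Let $x'$ be uniform on the cube. The numbers $\mathbb E[x'_w\varphi(\theta\cdot x')]$ are nonnegative. By part 1 with $\gamma=1$, one of them, say the $k$th, is at least $M/W$. Lowering all means except $m_k$ to zero cannot increase $\mu$. So

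$$\mu\ge\mathbb E[(1+m_kx'_k)\varphi(\theta\cdot x')]\ge\gamma M/W.$$

(3) With $S=\sum_{v\ne w}\theta_vx_v$, independence gives

$$\bar a_w-m_w\mu=\tfrac12(1-m_w^2)\,\mathbb E[\varphi(S+\theta_w)-\varphi(S-\theta_w)].$$

Among intervals of a given length, a link increases most on the one centered at zero. $\square$

The next lemma is the core of the argument.

**Lemma B.3.** *Let $\gamma\le m_w\le1-\gamma$ for all $w$, let $\theta\neq0$, and scale the link so that $M=1$. Put $\varepsilon=\gamma^4/(16W^2)$. Suppose that $a\in\mathbb R^W$ satisfies*

$$\|a-\bar a\|_\infty\le\varepsilon,\qquad\max_wa_w\ge0,\qquad(\theta_w-\theta_{w'})(a_w-a_{w'})\le0\ \text{ for all }w,w'.$$

*If $m_u-m_v\ge\gamma$, then $\theta_u\ge\theta_v$ and $a_u\le a_v$ cannot both hold.*

*Proof.* The hypotheses imply

$$\theta_w>\theta_{w'}\quad\Longrightarrow\quad\bar a_w\le\bar a_{w'}+2\varepsilon.\tag{4}$$

**Step 1: the output is correlated with the truth.** We show that $\mu\ge\gamma/(2W)$ and that every $\bar a_w$ is positive.

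First suppose $\mu\ge0$. Some $\theta_k$ is positive, since otherwise Lemma B.2(2) applied to $-\theta$ would give $\mu<0$. By Lemma B.2(3), $\bar a_w\ge\gamma\mu$ whenever $\theta_w>0$. Comparing every other index with $k$ in (4) gives

$$\bar a_w\ge\gamma\mu-2\varepsilon\qquad\text{for all }w.\tag{5}$$

If all weights are positive, Lemma B.2(2) gives $\mu\ge\gamma/W$. Otherwise, Lemma B.2(3) gives $\bar a_w\le\mu$ for the nonpositive weights, and (4) then gives $\bar a_w\le\mu+2\varepsilon$ for the positive ones. Together with (5) and Lemma B.2(1), this yields $\mu+2\varepsilon\ge\gamma/W$. In both cases $\mu\ge\gamma/(2W)$. By (5), every $\bar a_w$ exceeds $\varepsilon$, so every $a_w$ is positive.

This argument did not use $\max_wa_w\ge0$. If $\mu<0$, we could apply it to $(-\theta,-a)$ and find that every $a_w$ is negative, which is excluded.

**Step 2: a correctly ordered pair forces $\mu$ to be small.** Suppose $\theta_u\ge\theta_v$ and $a_u\le a_v$. Put $d=\theta_u-\theta_v\ge0$, and define the increasing function

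$$\tau(r)=\mathbb E\,\varphi\Big(r+\sum_{w\ne u,v}\theta_wx_w\Big).$$

Conditioning on $x_u$ and $x_v$ gives

$$2\varepsilon\ge\bar a_u-\bar a_v=2p_uq_v\tau(d)-2q_up_v\tau(-d)\ge(m_u-m_v)\tau(d).$$

Therefore $\tau(r)\le\eta:=2\varepsilon/\gamma$ for every $r\le d$.

*Case $\theta_v\le0$.* Here $\theta_u+\theta_v\le d$, so

$$\mu\le\mu+\bar a_u=2p_u\big[p_v\tau(\theta_u+\theta_v)+q_v\tau(d)\big]\le2\eta.$$

*Case $\theta_v>0$.* Since $2q_u\le1$,

$$\mu-\bar a_u=2q_u\big[p_v\tau(-d)+q_v\tau(-\theta_u-\theta_v)\big]\le\eta.\tag{6}$$

We claim that some $w\notin\{u,v\}$ satisfies

$$\theta_w<\theta_u\qquad\text{and}\qquad\bar a_w\le(1-\gamma)\mu+W\eta/\gamma.\tag{7}$$

By Lemma B.2(3), any $w$ with $\theta_w\le0$ will do. If there is none, let $L=\sum_{w\ne u,v}\theta_w>0$. Lemma B.2(2), applied to these coordinates, gives $\gamma\varphi(L)/W\le\tau(0)\le\eta$. Thus $\varphi(L)\le W\eta/\gamma<1/3$. Subadditivity gives $1=M\le2\varphi(\theta_u)+\varphi(L)$, so $\varphi(\theta_u)>1/3$ and $\theta_u>L$. Now Lemma B.2(3) gives (7) for every $w\notin\{u,v\}$.

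Combining (6), (4) and (7),

$$\mu-\eta\le\bar a_u\le(1-\gamma)\mu+W\eta/\gamma+2\varepsilon,$$

and so $\gamma\mu\le2W\eta/\gamma$.

In both cases $\mu\le2W\eta/\gamma^2=\gamma/(4W)$, which contradicts Step 1. $\square$

*Proof of Theorem 4.1.* By Lemma B.1, $6D\le\varepsilon$ with probability at least $1-\delta$. Work on this event and fix any prior as in the theorem. If $\theta=0$, the weak inequality is trivial. Otherwise, divide $\tanh$ and the vector $a$ by $\tanh\|\theta\|_1$.

Since $y_{iw}\tanh(\theta\cdot y_i)=x_{iw}\tanh(\theta\cdot x_i)$, Lemma B.1 gives the first hypothesis of Lemma B.3. If every $a_w$ were negative, $-z$ would have the same entropy as $z$ and a larger value of $F$. This gives the second hypothesis, and (3) is the third.

Let $p_u>p_v$. If $\theta_u>\theta_v$, then (3) gives $a_u\le a_v$, contradicting Lemma B.3.

For BBF, $\theta_w$ is a common, strictly decreasing function of $a_w$, and this function is positive at $0$. Hence $\theta\ne0$, and $\theta_u\ge\theta_v$ already implies $a_u\le a_v$. The inequality is therefore strict. $\square$

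## C Reversal for Many Classes (Theorem 4.2)

Fix LFs $u$ and $v$, and consider the datapoints on which they disagree. Let $A_i$ and $B_i$ be the sets of other LFs that agree with $u$ and with $v$ respectively. Let $\mathcal P_i$ be the partition of the remaining LFs according to their predictions. The partition determines the set $I=A_i\cup B_i$.

We say that $u$ *outpolls* $v$ if they disagree somewhere and

$$\#\{i:\mathcal P_i=\mathcal P,\ A_i\in\mathcal A\}\ \ge\ \#\{i:\mathcal P_i=\mathcal P,\ B_i\in\mathcal A\}\tag{8}$$

for every $\mathcal P$ and every upward closed family $\mathcal A$ of subsets of $I$.

**Lemma C.1.** *If $u$ outpolls $v$, then $\theta_u\le\theta_v$ for every non-decreasing exchangeable log-concave prior.*

*Proof.* Monotonicity of $F$ gives $\theta\ge0$. Write $\theta(A)=\sum_{w\in A}\theta_w$. By (2), a datapoint with partition $\mathcal P$ contributes

$$g_{i,y_{iu}}-g_{i,y_{iv}}=\psi\Big(\frac{\theta_u-\theta_v+\theta(A_i)-\theta(B_i)}2\Big),\qquad\psi(r)=\frac{\sinh r}{\cosh r+C_{\mathcal P}},$$

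to $N(b_u-b_v)$. The constant $C_{\mathcal P}\ge0$ depends only on $\theta$, $K$ and $\mathcal P$. The function $\psi$ is odd and strictly increasing.

Put $\chi(A)=\psi(\theta(A)-\theta(I)/2)$. If $\theta_u>\theta_v$, the contribution exceeds $\chi(A_i)=\frac12[\chi(A_i)-\chi(B_i)]$. Since $\chi$ is non-decreasing, it is a constant plus a nonnegative combination of indicators of upward closed families. By (8), these lower bounds have a nonnegative sum for each $\mathcal P$. Hence $b_u>b_v$, contradicting (3). $\square$

*Proof of Theorem 4.2.* Let $u$ be more accurate than $v$, and condition on a datapoint's accuracies. Put $r_w=(K-1)p_w/q_w>1$ and $r(A)=\prod_{w\in A}r_w$. The probability of a vote pattern is proportional to $r(\text{set of correct LFs})$.

The law of $(\mathcal P_i,A_i)$ does not depend on the true class, so we may average over that class. For each partition that can occur, this gives

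$$\Pr(\mathcal P_i=\mathcal P,\ A_i=A)=c_1\big[r_ur(A)+r_vr(I\setminus A)+c_2\big],$$

where $c_1>0$ and $c_2$ do not depend on $A$. The expected contribution of this datapoint to the left side of (8), minus its contribution to the right side, is therefore

$$c_1(r_u-r_v)\sum_{A\in\mathcal A}\big[r(A)-r(I\setminus A)\big].$$

Divide the sum by $\prod_{w\in I}(1+r_w)$. It becomes the difference between the probabilities of $\mathcal A$ under two product measures, with inclusion probabilities $r_w/(1+r_w)>1/2$ and $1/(1+r_w)<1/2$. This is positive unless $\mathcal A$ is empty or contains every subset of $I$. In those two cases, (8) is an identity.

Positivity survives averaging over the accuracies. There are finitely many choices of $(u,v,\mathcal P,\mathcal A)$, so Hoeffding's inequality shows that each LF outpolls all less accurate ones with probability at least $1-Ce^{-cN}$. Lemma C.1 finishes the proof. $\square$

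## D Comparison with Majority Vote (Corollary 4.3)

Condition on the accuracies of the fresh datapoint, so that $p_u>p_v$ implies $\theta_u\le\theta_v$. By symmetry, let its true class be $1$. For a vector $S$ of class scores, let $\chi(S)$ be the probability that class $1$ wins.

**Rearranging the weights.** Let $\vartheta'$ be a weight vector $\vartheta$ with entries $u$ and $v$ exchanged, and let $S$ be the scores from the other LFs. Outcomes in which $u$ and $v$ are both right or both wrong cancel, leaving

$$\mathrm{acc}(\vartheta)-\mathrm{acc}(\vartheta')=\frac{p_u-p_v}{K-1}\sum_{j\ne1}\mathbb E\big[\chi(S+\vartheta_ue_1+\vartheta_ve_j)-\chi(S+\vartheta_ve_1+\vartheta_ue_j)\big].\tag{9}$$

If $\vartheta_u\ge\vartheta_v$, the bracket is pointwise nonnegative. Index the LFs so that $p$ is non-increasing and $\theta$ is non-decreasing. Any rearrangement of $\theta$ can be sorted back to $\theta$ by exchanging inverted pairs, and by (9) no such exchange increases accuracy. Thus $\mathrm{acc}(\theta)$ is at most the accuracy of the rule that uses a uniformly random rearrangement of $\theta$.

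**The averaged rule.** This rule depends only on the vote counts $n=(n_1,\dots,n_K)$. It treats the classes symmetrically, so we may compute its accuracy with a uniformly random true class. Given true class $j$, the probability of $n$ is proportional to $\binom{W}{n_1,\dots,n_K}R(n_j)$, where $R(l)$ is the average of $r(A)$ over sets of size $l$. Every $r_w$ exceeds $1$, so $R$ is strictly increasing. The best rule based on counts therefore picks a class with the most votes. This proves the inequality.

**Equality.** Let $K=2$ and let the accuracies be distinct. Every vote pattern has positive probability, so equality in (9) means that the exchange leaves the decision rule unchanged. If $\mathrm{acc}(\theta)=\mathrm{acc}(\mathbf 1)$, all rearrangements must then define the same rule. That rule equals the averaged rule, which is optimal and symmetric in the classes, so it is majority vote.

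For even $W$, consider the pattern in which the better half of the LFs opposes the worse half. Majority vote ties. By Theorem 4.1, BBF strictly follows the worse half, so the two rules differ. $\square$

## E The Limit with Many LFs (Theorem 4.4)

Work on the event $D\le(W/N)^{1/4}$, whose probability tends to one. Use $\mu$ and $\bar a_w$ from Lemma B.2 with $\varphi=\tanh$. We have

$$\theta_w=\frac sNf'_{t_w}(a_w),\qquad\max_w|a_w-\bar a_w|=o(1),\qquad\mathrm{err}=\Pr(\theta\cdot x\le0)+o(1).$$

**Step 1: $\mu\to\mu_*$.** The variables $(x_w-m_w)/\sqrt{1-m_w^2}$ are orthonormal. Bessel's inequality gives $\sum_w(\bar a_w-m_w\mu)^2\le1$, and hence

$$\frac1W\sum_w(a_w-m_w\mu)^2\to0.\tag{10}$$

Multiply the objective (1) by $N/(sW)$. Up to a constant, it becomes $\frac1W\sum_wf_{t_w}(a_w)$ plus an entropy term of size $O(N/(sW))=o(1)$. The labeling $\mu_*z^*$ has value $\Psi(\mu_*)+o(1)$.

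At the optimum, bound each $f_{t_w}(a_w)$ by the tangent line at $m_w\mu$, whose slope has absolute value at most $1/\gamma$. By (10), the optimal value is at most $\frac1W\sum_wf_{t_w}(m_w\mu)+o(1)$. This average converges to $\Psi$ uniformly in $\mu$, because the functions involved are uniformly Lipschitz. So $\Psi(\mu)\ge\Psi(\mu_*)-o(1)$, and $\mu\to\mu_*$.

The expectation in (a) is $\Psi'(1)$, so it is nonnegative exactly when $\mu_*=1$. In that case $\Pr(\theta\cdot x\le0)\le1-\mu\to0$, which proves (a).

**Step 2: no weight dominates.** If $\theta_w>0$, Lemma B.2(3) gives $a_w\ge m_w\mu-o(1)\ge-1+\gamma/2$ for large $W$. Then

$$0<f'_{t_w}(a_w)\le\frac1{1+a_w}\le\frac2\gamma.$$

The case $\theta_w<0$ is symmetric. Thus $\max_w|\theta_w|\le2s/(\gamma N)$.

By (10) and Step 1, $f'_{t_w}(a_w)=f'_{t_w}(m_w\mu_*)+o(1)$ for all but $o(W)$ indices. The exceptional terms are bounded, so

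$$\sigma_W^2:=\mathrm{Var}(\theta\cdot x)=\frac{s^2W}{N^2}\big(V+o(1)\big).$$

**Step 3: the score is asymptotically normal.** Suppose $V>0$, and let $c_W=\mathbb E[\theta\cdot x]$. By the Berry-Esseen theorem, the distribution functions of $\theta\cdot x$ and $c_W+\sigma_WZ$ differ uniformly by $O(\max_w|\theta_w|/\sigma_W)=O(W^{-1/2})$. Since $\tanh$ has bounded variation,

$$\mathbb E\tanh(c_W+\sigma_WZ)\to\mu_*,\qquad\mathrm{err}=\Pr(c_W+\sigma_WZ\le0)+o(1).$$

If $\kappa<\infty$, then $\sigma_W\to\kappa\sqrt V$. The map $c\mapsto\mathbb E\tanh(c+\kappa\sqrt VZ)$ is a continuous increasing bijection onto $(-1,1)$, so $c_W\to c$.

If $\kappa=\infty$, then $|c_W+\sigma_WZ|\to\infty$ in probability. We may then replace $\tanh$ by the sign function, which gives $1-2\,\mathrm{err}\to\mu_*$. $\square$

## F Centers (Theorem 4.5)

Changing the sign of $y_i$ changes the sign of $\bar z_i$ and nothing else, so we may take $y_i=x_i$. Group the datapoints into cells according to their pattern $x\in\{\pm1\}^W$. Almost surely, the cell frequencies converge to probabilities $\nu(x)>0$. Fix such a sample.

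### F.1 Convex Sets

Draw $z$ uniformly from $\{\pm1\}^N$ or from $[-1,1]^N$. The log moment generating function of a coordinate is $\Lambda(r)=\log\cosh r$ or $\Lambda(r)=\log(\sinh r/r)$. In both cases $\varphi=\Lambda'$ is a link. In the second case, concavity is Lazarević's inequality $(\sinh r/r)^3\ge\cosh r$.

Let $T_N(x)$ be the average of $z$ on cell $x$. These averages are independent. By Cramér's theorem, $T_N$ satisfies a large deviation principle with the strictly convex rate function

$$J(T)=\sum_x\nu(x)\Lambda^*(T(x)).$$

Also $a(z)=AT_N+o(1)$ uniformly in $z$, where $AT=\sum_x\nu(x)T(x)x$.

Let $T^\circ$ be the unique minimizer of $J$ subject to $AT\in B$. A constant $T$ slightly below $1$ has finite rate and satisfies $AT\in\operatorname{int}B$. By convexity, the infimum of $J$ subject to $AT\in\operatorname{int}B$ is therefore also $J(T^\circ)$. The large deviation upper and lower bounds now show that, conditionally on $a(z)\in B$, $T_N\to T^\circ$ in probability. Datapoints in one cell are exchangeable, so

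$$\bar z_i=\mathbb E[T_N(x_i)\mid a(z)\in B]=T^\circ(x_i)+o(1).$$

The optimality conditions give $T^\circ(x)=\varphi(\theta\cdot x)$, where $\theta$ is an inward normal to $B$ at $a=AT^\circ$. Permutation invariance gives $(\theta_u-\theta_v)(a_u-a_v)\le0$. Since $a\in B\subset(0,\infty)^W$, we have $\theta\ne0$. After rescaling the link, Lemma B.3 applies with $a=\bar a$ and any sufficiently small $\gamma$. This proves (a). $\square$

### F.2 The Majority Set

**Form of solution.** Let $G_w=m_wZ+\sqrt{1-m_w^2}\,Z_w$, where $Z,Z_1,\dots,Z_W$ are independent standard normals. Define

$$\beta_w=\Pr(\text{exactly }k\text{ other coordinates of }G\text{ are positive}\mid G_w=0).$$

Draw $z$ uniformly from $\{\pm1\}^N$ and put $S=\sum_{j\ne i}z_jy_j$. Since $\mathbb E[xx^\top]=\mathrm{Cov}(G)$, the vector $S/\sqrt N$ converges in law to $G$. By symmetry of $G$, $\Pr(z\in U)\to1/2$.

Changing $z_i$ changes whether $a_w(z)>0$ exactly when $S_w\in\{0,1\}$. Only one of these values has the right parity, and its probability is $(1+o(1))\sqrt{2/(\pi N)}$. Two such events occur together with probability $O(1/N)$, because $(S_u+S_v)/2$ and $(S_u-S_v)/2$ are independent simple random walks of length $\Theta(N)$. Hence

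$$\mathbb E[z_i\mathbf 1(z\in U)]=\frac12\sum_wy_{iw}\Pr\big(S_w\in\{0,1\},\ \text{exactly }k\text{ other }S_v\text{ are positive}\big)+O(1/N).$$

Given $S_w$, the cell counts of $\{j\neq i:z_jy_{jw}=1\}$ are multivariate hypergeometric. Their central limit theorem shows that the conditional law of $S/\sqrt N$ converges to that of $G$ given $G_w=0$. Dividing by $\Pr(z\in U)$ gives $\sqrt{\pi N/2}\,\bar z_i=\beta\cdot y_i+o(1)$.

**Order of the weights.** Let $m_u>m_v$. Given $(G_u,G_v)$, the variable $Z$ is normal with some variance $\sigma^2>0$ and mean $c_uG_u+c_vG_v$, where $c_w=\sigma^2m_w/(1-m_w^2)$. Thus $c_u>c_v>0$.

Let $Q(r)$ be the probability, given $Z=r$, that exactly $k-1$ of the remaining $2k-1$ coordinates are positive. Put $\bar Q(r)=\mathbb EQ(r+\sigma Z')$, with $Z'$ standard normal. Using the symmetry $G\mapsto-G$,

$$\beta_u=\mathbb E\bar Q(c_v|X|),\qquad\beta_v=\mathbb E\bar Q(c_u|X|),\qquad X\sim\mathcal N(0,1-m_u^2m_v^2).$$

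It suffices to show that $\bar Q$ is strictly decreasing on $(0,\infty)$.

Given $Z=r>0$, the coordinates are independent, and coordinate $w$ is positive with probability $h_w(r)>1/2$, where $h_w'>0$. For any $n$ of these coordinates, the ratio $\Pr(\text{exactly }l\text{ are positive})/\binom nl$ increases in $l$, as in Section D. This has two consequences. First, $Q(-r)\ge Q(r)$, because $Q(-r)$ is the probability of exactly $k$ positives at $Z=r$. Second, if $n_w$ counts the positives among the $2k-2$ remaining coordinates other than $w$, then

$$Q'(r)=\sum_{w\ne u,v}h_w'(r)\big[\Pr(n_w=k-2)-\Pr(n_w=k-1)\big]<0.$$

For $r,e>0$ we therefore have $Q(r-e)\ge Q(|r-e|)>Q(r+e)$. It follows that

$$\bar Q'(r)=\sigma^{-1}\,\mathbb E[Z'Q(r+\sigma Z')]<0,$$

and so $\beta_u>\beta_v$.

**Beating majority vote.** Let $W=5$, and give LFs $2,\dots,5$ a common accuracy $p$. As $p_1\to1$, we have $\beta_1\to\binom42/2^4=3/8$. If we then let $p\to1$, the law of $(G_1,G_3,G_4,G_5)$ given $G_2=0$ converges after rescaling to that of $(Z,Z+Z_3,Z+Z_4,Z+Z_5)$. Hence

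$$\beta_2\to2\int_{1/2}^13h(1-h)^2\,dh=\frac5{32}.$$

The ratio of these limits is $12/5$. We can therefore choose $p$, and then $p_1$, so that

$$2<\beta_1/\beta_2<4\qquad\text{and}\qquad\frac{p_1}{1-p_1}>\Big(\frac p{1-p}\Big)^2.$$

By the first condition, the vote differs from majority vote only when LF 1 and exactly one other LF oppose the remaining three. There it follows LF 1. By the second condition, that label is the more likely one. Thus $\mathrm{acc}(\beta)>\mathrm{acc}(\mathbf 1)$, which completes the proof of (b). $\square$
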